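# Symmetric and Two-Level Allocations for Distributed Storage: Tight Bounds on the Failure Probability

Claude

*Autonomous unpublished manuscript*

*Abstract*—A unit-size object is coded and stored on $n$ nodes under a total budget $T$, and each node is later accessed independently with a common probability $p$. Leong, Dimakis, and Ho showed that for fixed $p$ and $T$ with $pT>1$, even spreading is optimal up to an additive error that vanishes as $n$ grows. The failure probability itself vanishes in this regime, so we ask how far the guarantee extends to relative error. For every $n\ge3$, we prove that the best symmetric allocation fails at most $n/3$ times as often as an optimal allocation, and that the factor $n/3$ is best possible. As a function of the budget $T>1$, the worst-case factor has order $T^2/(T-1)$, and this loss occurs for arbitrarily large $n$ at a suitable fixed $p>1/T$. We also determine the optimal failure probability up to an absolute constant factor, uniformly in $n$, $p$, and $T$. The matching allocations are explicit and take at most two distinct values.

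## I. INTRODUCTION

Suppose that an object of unit size is coded over $n$ storage nodes, with an amount $x_i\ge0$ placed on node $i$ and $\sum_i x_i\le T$. A data collector reaches each node independently with probability $p$. With a suitable code, recovery fails exactly when the nodes reached hold less than one unit in total. The allocation problem is to make this event as unlikely as possible.

An allocation is *symmetric* if its nonzero entries are equal. Leong, Dimakis, and Ho [1] identified the best symmetric allocation over a wide range of parameters. They also proved that maximal spreading, $x_i=T/n$, has vanishing additive suboptimality as $n\to\infty$ with $p$ and $T$ fixed and $pT>1$.

An additive guarantee says little when failures are rare. Take $T=n-\frac32$ and the allocation
$$\left\{1,\ldots,1,\tfrac12,\tfrac12,\tfrac12\right\}. \tag{1}$$
As $p\to1$, its failure probability is asymptotic to $3(1-p)^{n-1}$, while the best symmetric allocation gives $n(1-p)^{n-1}$. We would like to know whether symmetry can cost more than this, and what should replace it.

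**Our Contribution:** We show that (1) is a worst case for every $n\ge3$, and we find the order of the worst-case loss for each budget. We also prove a lower bound on the failure probability of all allocations that is tight up to an absolute constant for all parameters. It is matched by *two-level* allocations, whose entries take at most two values. A symmetric allocation is a two-level allocation in which one value is forced to be zero. Removing that restriction therefore reduces an unbounded loss to a bounded one. We do not compute the absolute constant, and we do not identify exactly optimal allocations.

**Related Work:** The closest work is [1] and its journal version [2]. The case $n=4$ of (1) appears in [2, Table II]. For unequal access probabilities, Ntranos et al. [3] optimized large-deviation upper bounds on the failure probability, and Daskalakis et al. [4] gave an additive approximation scheme.

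Access to a random subset of fixed size is connected to fractional matchings [5] and to the Manickam–Miklós–Singhi problem [6], recently settled by Fan and Chen [7] and by Wen and Lv [8]. In the notation of Section II, their theorem bounds the loss of maximal spreading by $n/a$ when $a\le n/4$, and [7, Prop. 3.3] bounds it by $2(n-1)/a$ in general. These results already imply the upper bound in Theorem 3, and the inequality in Theorem 1 when $a\ge6$ or $3\le a\le n/4$. They do not give the exact worst case, which occurs at $a=1$. They also treat one subset size at a time, whereas Theorem 2 rests on a tradeoff between consecutive sizes. Our proofs do not use them.

We do use Katona's circle method [9] and the fourth moment method. Lemma 5 follows the spirit of Feige's inequality [10], which was applied to subset sums in [6].

Section II states the results, and Section III proves them.

## II. PROBLEM DEFINITION AND MAIN RESULTS

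We use the following notation:

- $n$: number of nodes, $n\ge3$
- $p$: access probability, $0<p<1$, with $q=1-p$
- $T$: storage budget, $1\le T\le n$
- $\mathcal B(n,p)$: a binomial random variable, with $b_j=\mathbb P[\mathcal B(n,p)=j]$
- $x(S)$: the sum $\sum_{i\in S}x_i$, and likewise for other vectors

We write $X\gtrsim Y$, or $Y\lesssim X$, if $X\ge cY$ for an absolute constant $c>0$.

The failure probability of an allocation is $F(x)=\mathbb P[x(S)<1]$, where $S$ is the set of accessed nodes. Let $F^*$, $F_{\rm two}$, and $F_{\rm sym}$ be its minimum over all allocations, two-level allocations, and symmetric allocations of budget $T$, respectively.

**Theorem 1.** *For every $n\ge3$,*
$$\sup_{p,\,T}\ \frac{F_{\rm sym}}{F^*}=\frac n3 .$$

To describe $F^*$ itself, put
$$r=\lceil n/T\rceil-1,\qquad D=n-r,\qquad d=n-rT\in(0,T].$$
Maximal spreading fails exactly when at most $r$ nodes are accessed, that is, when at least $D$ are erased.

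Two cases are degenerate. If $r=0$, then $T=n$ and $F^*=F_{\rm sym}=q^n$. If $D=1$, then $T<n/(n-1)$, so erasing the fullest node always causes failure and $F^*=F_{\rm sym}=q$. Otherwise, define
$$a=\min(r,D),\qquad \theta=\frac an,\qquad
g=\begin{cases}d,& r\le D,\\ d/(T-1),& r>D,\end{cases}$$
$$\varepsilon=g\theta,\qquad \rho=\frac{b_{r+1}}{b_r}=\frac{Dp}{(r+1)q}.$$
Let $u$ be the least positive integer such that $u=a+1$ or $2\rho(11\varepsilon)^u\le1$. Set
$$\eta=\begin{cases}\theta,& g\le1,\\ \min(1,u\varepsilon),& g>1,\end{cases}
\qquad\quad G=\sum_{j<r}b_j+\eta\, b_r .$$

**Theorem 2.** *There is an absolute constant $c>0$ such that, for all $n\ge 3$, all $0<p<1$, and all $\frac n{n-1}\le T<n$,*
$$c\,\min(q,G)\ \le\ F^*\ \le\ F_{\rm two}\ \le\ 13\min(q,G).$$
*Together with the degenerate cases, this gives $F_{\rm two}\lesssim F^*$ for all $1\le T\le n$.*

The upper bound uses a single node, maximal spreading, or the following allocation $x^{(J)}$, where $g\le J\le n$:

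| | on $J$ nodes | on the other $n-J$ nodes |
|---|---|---|
| $r\le D$ | $(1-g/J)/r$ | $1/r$ |
| $r>D$ | $(1+g/J)(T-1)/D$ | $(T-1)/D$ |

In the first row, the budget is $g$ shares short of letting every $r$ nodes recover the object, and $J$ nodes absorb the shortfall. A small $J$ spoils few $r$-sets, while a large $J$ protects the larger sets. For $g>1$ and small $\varepsilon$, the right compromise is $J\approx\min(gu,n)$, where $u$ has order $\min\{a,\ 1+(\log\rho)_+/\log(1/\varepsilon)\}$.

Our last result shows that the loss of symmetry persists in the asymptotic regime of [1, Thm. 1].

**Theorem 3.** *Let $T>1$. For all $n\ge\max(3,T)$ and all $p$,*
$$F_{\rm sym}\lesssim\frac{T^2}{T-1}\,F^*.$$
*Conversely, there is a $p>1/T$, depending only on $T$, such that $F_{\rm sym}\gtrsim\frac{T^2}{T-1}F^*$ for infinitely many $n$.*

## III. ANALYSIS

We assume from now on that $r\ge1$ and $D\ge2$. For the lower bounds we fix an allocation $x$ and write $F=F(x)$. We may assume that $\sum_ix_i=T$. We may also assume that
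$$x_i\le T-1\quad\text{for all }i, \tag{2}$$
since otherwise $F\ge q\ge F_{\rm sym}$ and the required bounds hold.

Call a set $S$ *failing* if $x(S)<1$. For a uniformly random $j$-set $S_j$, let
$$\varphi_j=\mathbb P[x(S_j)<1],\qquad M_j=\mathbb E\,(1-x(S_j))_+ .$$
Then $\varphi_j$ is nonincreasing in $j$, $F=\sum_j\varphi_jb_j$, and
$$1-jT/n\le M_j\le\varphi_j. \tag{3}$$
The resulting bound on $\varphi_j$ is that of [1, Lemma 1].

It is sometimes easier to count erasures. Put $z_i=x_i/(T-1)\le1$ and $h=\sum_iz_i=T/(T-1)$. Erasing a set $E$ causes failure iff $z(E)>1$, in which case we call $E$ *fatal*. Note that
$$D-1\le n/h<D. \tag{4}$$

Theorem 1 needs three lemmas. An *arc* is a set of consecutive nodes in a circular order.

**Lemma 1.** *(a) For $1\le j<n$, every circular order has at least $n-jT$ failing arcs of length $j$. Hence $n\varphi_j\ge\lceil n-jT\rceil$ for $0\le j<n$.*

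*(b) Let $n=Ls+t$ with $L\ge1$ and $0\le t<s$. If $n$ real numbers have positive sum, then at least a fraction $1/(L-1+s+t)$ of their $s$-subsets have positive sum.*

*Proof of Lemma 1:* (a) The $n$ arcs hold $jT$ in total, so at most $jT$ of them hold one unit or more. In a random order, each arc is a uniform $j$-set.

(b) Split the numbers at random into $L-1$ blocks of size $s$ and a circle of size $s+t$. Either a block has positive sum, or the circle does. In the latter case, so does one of its $s+t$ arcs of length $s$. Each of these $L-1+s+t$ sets is uniformly distributed. ∎

The next lemma links consecutive sizes. It is a one-step analogue of Wald's identity for sampling without replacement.

**Lemma 2.** *For $0\le j\le n-2$,*
$$0\le(n-j-1)M_j-(n-j)M_{j+1}\le(T-1)\varphi_j .$$

*Proof of Lemma 2:* Obtain $S_{j+1}$ by adding a random node to $S_j=S$. A nonfailing $S$ contributes zero to the middle expression. If $\Delta=1-x(S)>0$, the contribution is
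$$(n-j-1)\Delta-\sum_{i\notin S}(\Delta-x_i)_+=\sum_{i\notin S}\min(x_i,\Delta)-\Delta .$$
This lies in $[0,T-1]$, because $\sum_{i\notin S}x_i=T-1+\Delta$. ∎

**Lemma 3.** *Let $2\le k<n$. Suppose that some circular order has exactly $N\le2$ fatal arcs of length $k$. Then there are integers $L,w\ge1$ and $0\le\xi\le N$ with*
$$Lk=wn+\xi\qquad\text{and}\qquad h\le L/w .$$

*Proof of Lemma 3:* Call position $i$ bad if $\{i,\ldots,i+k-1\}$ is fatal, and good otherwise. We define jumps around the circle, where a jump from $i$ to $i'$ covers $\{i,\ldots,i'-1\}$.

If $N<k$, jump from each good $i$ to the last good position among $i+1,\ldots,i+k$. If $N=k=2$, jump two steps from a good position and one step from a bad one. In both cases a jump covers $z$-weight at most $1$.

Repeated jumping enters a cycle of $L$ distinct positions, which winds $w$ times around the circle. Every node is covered $w$ times, so $wh\le L$.

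Let $\xi=Lk-wn$ be the total amount by which these jumps fall short of length $k$. If $N<k$, a jump that falls short by $t$ lands immediately before $t$ consecutive bad positions, and these runs are disjoint for distinct landing points. If $N=k=2$, each unit of shortfall comes from a distinct bad starting point. Thus $\xi\le N$. ∎

*Proof of Theorem 1:* For $T=n-\frac32$, allocation (1) fails with probability $q^n+3pq^{n-1}$. A symmetric allocation on $m\le n-1$ nodes fails with probability at least $q^{n-2}$; for $m=n-1$, this is because no single node suffices. For $m=n$, it fails with probability at least $npq^{n-1}$. Letting $p\to1$ shows that the supremum is at least $n/3$.

It remains to prove $F\ge\frac3nF_{\rm sym}$. If $h(D-1)\le m\le n$, the symmetric allocation on $m$ nodes survives the erasure of any $D-1$ of them. Hence
$$F_{\rm sym}\le\sum_{j<r}b_j+\psi_mb_r,\qquad\text{where }\ \psi_m=\binom mD\Big/\binom nD . \tag{5}$$
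It therefore suffices to find such an $m$ with
$$n\varphi_{r-1}\ge3\qquad\text{and}\qquad n\varphi_r\ge3\psi_m. \tag{6}$$

*Case 1: $T<2$.* Here $h>2$, so whenever Lemma 3 applies we have $L\ge2w+1\ge w+\xi$. This gives $L(k-1)\le w(n-1)$, and hence $h(k-1)\le n-1$. Consequently,
$$h(k-1)>n-1\ \Longrightarrow\ n\varphi_{n-k}\ge3\qquad(2\le k\le n), \tag{7}$$
the case $k=n$ being trivial. Taking $k=D+1$ gives $n\varphi_{r-1}\ge3$.

Let $m=\lceil h(D-1)\rceil$ and $t=n-m$. If $t=0$, then (7) with $k=D$ completes (6). Suppose that $t\ge1$. By (4),
$$\psi_m\le(1-D/n)^t\le(1-1/h)^t.$$
Let $N$ be the least number of fatal $D$-arcs in any circular order. Then $n\varphi_r\ge N$, and $N\ge1$ by Lemma 1(a). We are done if $N\ge3$. Otherwise, Lemma 3 with $k=D$ gives
$$n-t-1<h(D-1)\le n+\frac{\xi-L}{w}.$$
By integrality $L\le w(t+1)+N-1$, so $h\le t+N$.

If $N=2$, then $\psi_m\le\big(\frac{t+1}{t+2}\big)^t\le\frac23$, and (6) holds.

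If $N=1$, then $t\ge2$ and $\psi_m\le\big(\frac t{t+1}\big)^t\le\frac49$. Also $wn\ge(2w+1)D-1$, so $n>2D$. For $(n,D)=(5,2)$ we have $\psi_m\le\frac3{10}$, and (6) holds. Otherwise, write $n=L'D+t'$ with $0\le t'<D$. Either $L'\ge3$, or $L'=2$ and $D\ge3$. In both cases $L'(3D-4)\ge5D-5$, which implies $L'-1+D+t'\le3n/4$. Lemma 1(b), applied to the numbers $z_i-1/D$, gives $n\varphi_r\ge\frac43\ge3\psi_m$.

*Case 2: $T\ge2$ and $d\le1$.* Here $n\ge2r+1$. Since $d\le 1$, we may take $m=n-1$, for which $\psi_m=r/n$. Lemma 1(a) gives $n\varphi_{r-1}\ge\lceil d+T\rceil\ge3$ and $n\varphi_r\ge1$. This proves (6) when $n\ge3r$.

When $n<3r$, Lemma 1(b), applied to the numbers $1/r-x_i$, gives $\varphi_r\ge1/(n-r+1)$. This is at least $3r/n^2$, because $n^2-3r(n-r+1)$ equals $(r-1)^2$ at $n=2r+1$ and increases thereafter.

*Case 3: $T\ge2$ and $d>1$.* Here $n\ge2r+2$ and $T<(n-1)/r$. Lemma 1(a) gives $n\varphi_r\ge2$ and $n\varphi_{r-1}\ge4$. Take $m=n$. Unless (6) already holds, we can write
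$$n\varphi_{r-1}=3+\sigma,\qquad n\varphi_r=3-\delta,\qquad n\varphi_{r+1}=\omega,$$
with $\sigma\ge1$ and $0<\delta\le1$.

If $r=1$, exactly two nodes hold less than one unit. Then $n-2\le T<n-1$, so these two nodes together hold less than one unit. Hence $F\ge q^{n-2}\ge F_{\rm sym}$.

For $r\ge2$, it suffices by (5) to show that $\sigma b_{r-1}+\omega b_{r+1}\ge\delta b_r$. By the AM–GM inequality, this follows from
$$4\gamma\sigma\omega\ge\delta^2,\qquad\text{where }\ \gamma=\frac{b_{r-1}b_{r+1}}{b_r^2}=\frac{rD}{(r+1)(D+1)}. \tag{8}$$

Let $r=2$, so that $T<(n-1)/2$. Deleting any two edges from an odd $n$-cycle leaves a matching of size $(n-1)/2$, and one of its pairs must fail. For odd $n$ this gives $n\varphi_2\ge3$, so $n$ must be even.

Call a pair *light* if it holds less than $\frac12$. Every perfect matching contains two failing pairs or a light pair. A random perfect matching has $(3-\delta)/2$ failing pairs on average, so it contains a light pair with probability at least $(1+\delta)/2$. The number $\nu$ of light pairs thus satisfies $\nu\ge(1+\delta)(n-1)/2$. In particular, $\nu\ge3$ and $\nu\ge\delta(n-1)$.

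Suppose that the light pairs cover $v\ge3$ nodes. A least-loaded covered node forms a light pair with every other covered node, and so it forms a failing triple with any two of them. This gives at least $\binom{v-1}2\ge\frac13\binom v2\ge\nu/3$ failing triples, whence $\omega\ge2\delta/(n-2)$. Lemma 1(a) gives $\sigma\ge(n-4)/2$. Since $n\ge6$,
$$4\gamma\sigma\omega\ge\frac{8(n-4)}{3(n-1)}\,\delta\ge\delta^2 .$$

Finally, let $r\ge3$. Then $D\ge5$ and $\gamma\ge\frac58$, so (8) holds if $\omega\ge\frac25$. Suppose that $\omega<\frac25$. Using (3), the bound $T-1<(D-1)/3$, and Lemma 2 with $j=r$, we get
$$1<nM_r\le\frac{3-\delta}3+\frac54\,\omega<\frac32 .$$
In particular $\omega>4\delta/15$. Since $nM_{r-1}>T+1$, Lemma 2 with $j=r-1$ gives
$$(T-1)\,n\varphi_{r-1}\ge D(T+1)-\tfrac32(D+1)\ge D(T-1).$$
Thus $\sigma\ge2$, and $4\gamma\sigma\omega\ge4\delta/3\ge\delta^2$. ∎

We now turn to Theorem 2, starting with two facts about sampling without replacement.

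**Lemma 4.** *Let $v_1,\ldots,v_N$ lie in an interval of length $R>0$ and have variance $\tau^2$. Let $S$ be a uniform $s$-subset, where $1\le s\le N/2$, and let $Z=v(S)-\mathbb E\,v(S)$. Then*
$$\text{(a) }\ \mathbb EZ_+\gtrsim\frac{s\tau}{\sqrt N},\qquad
\text{(b) }\ \mathbb P[Z\ge0]\gtrsim\frac sN,\qquad
\text{(c) }\ \mathbb P[Z>-R/8]\gtrsim1 .$$

*Proof of Lemma 4:* We may assume that $\tau>0$. The variance $V=\mathbb EZ^2=s\tau^2\frac{N-s}{N-1}$ lies in $[s\tau^2/2,\,s\tau^2]$. The expectation of a convex function of the sample sum does not decrease if we sample with replacement instead [11, Thm. 4]. Hence
$$\mathbb EZ^4\le3s^2\tau^4+s\tau^2\min(R^2,N\tau^2).$$
Since $\mathbb E|Z|=2\,\mathbb EZ_+$, the Hölder and Cauchy–Schwarz inequalities give
$$\frac{V^3}{4\,\mathbb EZ^4}\le(\mathbb EZ_+)^2\le V\,\mathbb P[Z>0].$$
Parts (a) and (b) follow from $\mathbb EZ^4\lesssim sN\tau^4$. If $V\le R^2/128$, then (c) follows from Chebyshev's inequality. Otherwise $\mathbb EZ^4\lesssim V^2$, so $\mathbb P[Z>0]\gtrsim1$. ∎

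**Lemma 5.** *Let $y_1\ge\cdots\ge y_n$ have positive sum, and let $J$ be the least index with $y_1+\cdots+y_J\ge y_1+\cdots+y_n$. For a uniform $s$-set $S$ with $1\le s\le n/2$,*
$$\mathbb P[y(S)>0]\gtrsim\min(1,Js/n).$$

*Proof of Lemma 5:* For every $I\le J$ we have $y_I+\cdots+y_n>0$, and hence $y_I>0$. This settles $s=1$.

For $s\ge2$, let $H=\lceil n/(4s)\rceil$ and $I=\min(J,H)$, and scale so that $y_I=1$. Removing the first $I$ and last $H$ entries leaves $N=n-I-H$ *middle* entries. We have $N\ge n/2$ and $N\ge2(s-1)$, and also $I+H-1\le n/s$.

The middle entries lie in $[-\Lambda,1]$, where $\Lambda=\max(0,-y_{n-H})$. Their sum exceeds $H\Lambda-1$. This is clear if $\Lambda=0$; otherwise, each of the last $H$ entries is at most $-\Lambda$, while $y_{I+1}+\cdots+y_n>-1$.

The set $S$ consists of one of the first $I$ entries and $s-1$ middle entries with probability
$$\frac{Is}n\prod_{i=N+1}^{n-1}\Big(1-\frac{s-1}i\Big)\ge\frac{Is}n\,4^{-(I+H-1)(s-1)/N}\ge\frac{Is}{16n}.$$
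On this event, $y(S)$ is at least $1$ plus the sum of the sampled middle entries. This lower bound has conditional mean at least
$$1+\frac{(s-1)(H\Lambda-1)}N\ge\frac12+\frac\Lambda8\ge\frac{1+\Lambda}8 .$$
By Lemma 4(c), it is positive with conditional probability $\gtrsim1$. Finally, $Is/n\ge\min(Js/n,\frac14)$. ∎

For the next two lemmas, put
$$A_j=\frac{M_j}{(T-1)(n-j)},\qquad \beta_j=(n-j)(n-j-1)\,b_j .$$
By (2), $A_{n-1}=0$. For $0\le j\le n-2$, Lemma 2 and a direct computation give
$$0\le\beta_j(A_j-A_{j+1})\le b_j\varphi_j,\qquad \frac{\beta_{j+1}}{\beta_j}=\frac{(n-j-2)p}{(j+1)q}. \tag{9}$$
Lemma 6 accounts for the first term of $G$.

**Lemma 6.** $F\gtrsim\min\big(q,\ \sum_{j<r}b_j\big)$.

*Proof of Lemma 6:* Suppose first that $r\le D$. It suffices to show that $\varphi_{r-1}\gtrsim1$, which is trivial for $r=1$. For $r\ge2$, apply Lemma 5 with $s=r-1$ to the numbers $1-(r-1)x_i$. They are at most $1$ and sum to $d+T$, so $J>T$. Hence $Js/n\ge\frac{r-1}{r+1}\ge\frac13$, as needed.

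Now suppose that $r>D$. Let $k=\lceil nq\rceil$ and $j_0=n-k$. By [12], $\mathbb P[\mathcal B(n,q)\ge nq]>\frac14$ whenever $nq>1$. Thus
$$F\ge\varphi_{j_0}/4\qquad\text{if }k\ge2. \tag{10}$$
If $k\ge D$, let $s=\min(k,\lfloor n/2\rfloor)\ge D$. A random $s$-set has mean $z$-weight above $1$, so Lemma 4(b) gives $\varphi_{j_0}\ge\varphi_{n-s}\gtrsim s/n\gtrsim q$. We may therefore assume that $k<D$, that is, $j_0>r$.

Suppose that $A_{j_0}>A_r/2$. Then $A_{j_0}>0$, which forces $k\ge2$. Let $\tau^2$ be the variance of the $z_i$, and note that
$$A_{n-s}=\mathbb E\Big(\frac{z(S_s)}s-\frac1s\Big)_+ .$$
By (4), $1/D<h/n\le1/k$. Lemma 4(a) therefore gives $A_r\gtrsim\tau/\sqrt n$, while the Cauchy–Schwarz inequality gives $A_{j_0}\le\tau\sqrt{\varphi_{j_0}/k}$. Hence $\tau>0$ and $\varphi_{j_0}\gtrsim k/n\ge q$, and (10) applies.

Suppose instead that $A_{j_0}\le A_r/2$. By (9), $A_j$ is nonincreasing. So for $j<r$, (3) and (4) give
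$$A_j-A_{j_0}\ge\frac{A_j}2\ge\frac12\Big(\frac hn-\frac1{n-j}\Big)\ge\frac12\Big(\frac1D-\frac1{n-j}\Big).$$
Also $\beta_0\le\cdots\le\beta_{j_0-1}$, since $j_0\le np$. Setting $\beta_{-1}=0$ and summing by parts twice, we obtain
$$\begin{aligned}
F&\ge\sum_{j<j_0}\beta_j(A_j-A_{j+1})=\sum_{j<j_0}(\beta_j-\beta_{j-1})(A_j-A_{j_0})\\
&\ge\frac12\sum_{j<r}(\beta_j-\beta_{j-1})\Big(\frac1D-\frac1{n-j}\Big)=\frac12\sum_{j<r}b_j . \qquad ∎
\end{aligned}$$

To treat the term $\eta b_r$, we put the cases $r\le D$ and $r>D$ in a common form.

- If $r\le D$, let $\lambda=r$ and $y_i=1-\lambda x_i$, and let the *sample* $U$ be the accessed set $S$.
- If $r>D$, let $\lambda=D/(T-1)$ and $y_i=\lambda x_i-1$, and let $U$ be the erased set.

In both cases $\sum_iy_i=g$. When $|S|=r+\ell$, the sample has size $a+\ell$ or $a-\ell$, respectively, and
$$y(U)-\ell=\lambda\,(1-x(S)). \tag{11}$$
Thus recovery fails iff $y(U)>\ell$. From $r<n/T\le r+1$ and $D\ge2$ we also get $\lambda\le D/(T-1)\le4r$.

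**Lemma 7.** *If $\rho\ge16$ and $j\in\{r,r+1\}$, then $F\gtrsim\lambda M_jb_j$.*

*Proof of Lemma 7:* Since $M_{n-1}=0$, we may assume that $j\le n-2$. Then $n-j-1\ge D/3$, so $\lambda M_jb_j\le3\beta_jA_j$.

For $r\le i\le n-2$, assumption (2) gives $M_i\le\varphi_i\min\{1,(T-1)(n-i)\}$. Hence
$$\beta_iA_i\le b_i\varphi_i\min\Big(\frac D{T-1},D^2\Big)\le4a^2F .$$
This proves the lemma for $a\le3$.

For $a\ge4$, let $j_1=j+\lfloor a/4\rfloor$. Then $n-j_1-1\ge D/4$ and $j_1\le2(r+1)$. By (9), $\beta_{i+1}/\beta_i\ge\rho/8\ge2$ for $j\le i<j_1$. Therefore
$$\beta_jA_j\le\sum_{i=j}^{j_1-1}\beta_i(A_i-A_{i+1})+2^{-\lfloor a/4\rfloor}\beta_{j_1}A_{j_1}\le\big(1+4a^22^{-\lfloor a/4\rfloor}\big)F\lesssim F. \qquad ∎$$

*Proof of Theorem 2:* We begin with the upper bound. A single node achieves $q$, so we need a two-level allocation achieving $13G$. The allocation $x^{(J)}$ has $y_i=g/J$ on $J$ *special* nodes and $y_i=0$ elsewhere.

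If $g\le1$, take $J=1$. By (11), this allocation has $\varphi_r=\theta$ and $\varphi_{r+1}=0$, so it achieves $G$. If $g>1$ and $u\varepsilon\ge\frac12$, maximal spreading achieves $\sum_{j\le r}b_j\le2G$.

Otherwise take $J=\lceil gu\rceil\le2gu\le n$. Failure with $r+\ell$ accessed nodes, $\ell\ge0$, requires at least $\ell u+1$ special nodes in the sample. For $\ell=0$, this has probability at most $J\theta\le2u\varepsilon$. For $\ell\ge1$, it is impossible if $u=a+1$. If $u\le a$, we use $a+\ell\le2a\ell$ to bound its probability by
$$\binom J{\ell u+1}\Big(\frac{2a\ell}n\Big)^{\ell u+1}\le(4e\varepsilon)^{\ell u+1}\le(11\varepsilon)^{\ell u+1}.$$
Since $b_{r+\ell}\le\rho^\ell b_r$ and $\rho(11\varepsilon)^u\le\frac12$, the sizes above $r$ contribute at most $11\varepsilon b_r$. The total is at most $13G$.

For the lower bound, note that $b_r/b_{r-1}\le3\rho$. If $\rho<16$, then $G\lesssim\sum_{j<r}b_j$, and Lemma 6 suffices. Let $\rho\ge16$. In view of Lemma 6, we must show that
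$$F\gtrsim\eta\, b_r. \tag{12}$$

Sort the $y_i$ in nonincreasing order and define $J$ as in Lemma 5. That lemma gives
$$F\gtrsim\min(1,J\theta)\,b_r, \tag{13}$$
which proves (12) for $g\le1$. Let $g>1$. By (11), $\lambda M_r\ge\varepsilon$, so Lemma 7 gives $F\gtrsim\varepsilon b_r$. This proves (12) unless $u\ge16$ and $\varepsilon<1/4000$, which we now assume. Put
$$\kappa=\Big\lfloor\frac{\min(u,1/\varepsilon)}{16}\Big\rfloor\ge1,\qquad I=\Big\lfloor\frac{g\kappa}2\Big\rfloor<n .$$
If $J>I$, then $J\theta>\kappa\varepsilon/2\gtrsim\eta$, and (13) proves (12).

Suppose that $J\le I$, so that a few nodes carry all of the total $g$. We show that too many sets of more than $r$ nodes then fail, in the sense that
$$F\gtrsim(\varepsilon/32)^{2\kappa}\,b_{r+1}. \tag{14}$$
Condition on $|S|=r+1$, so that $U$ is uniform of size $s=a\pm1$. Since $a\ge u-1$ and $\theta<\varepsilon$, we have
$$\max(4\kappa,\,a/2)\le s\le2a\le n/2.$$
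The partial sums $Q_i=y_1+\cdots+y_i$ are concave in $i$, so $Q_i\ge g$ for $J\le i\le n$.

*Case 1: $g<4$.* Here $J+1\le2\kappa\le s/2$. The sample contains the first $J$ nodes with probability at least $(s/2n)^J\ge(\varepsilon/16)^J$. Given this event, $y(U)$ has mean
$$Q_J+\frac{s-J}{n-J}(g-Q_J)\ge g>1.$$
By Lemma 4(b), it reaches this mean with conditional probability $\gtrsim\frac{s-J}{n-J}\ge\varepsilon/16$. Thus $\varphi_{r+1}\gtrsim(\varepsilon/16)^{2\kappa}$, which gives (14).

*Case 2: $g\ge4$.* Let $K$ be the number of sampled nodes among the first $I$. Then
$$\mathbb E[y(U)\mid K]=\frac{Kg}I+(Q_I-g)\Big(\frac KI-\frac{s-K}{n-I}\Big).$$
If $K\ge\kappa$, then $K/I\ge2/g\ge s/n$. So the first term is at least $2$ and the second is nonnegative. By (11) and Jensen's inequality, $\lambda M_{r+1}\ge\mathbb P[K\ge\kappa]$.

Draw the sample one node at a time. Until $\kappa$ of the first $I$ nodes have appeared, each draw produces one of them with conditional probability at least $(I-\kappa+1)/n\ge g\kappa/(4n)$. Splitting the draws into $\kappa$ groups, each of size at least $a/(4\kappa)$, we get
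$$\mathbb P[K\ge\kappa]\ge(1-e^{-\varepsilon/16})^\kappa\ge(\varepsilon/32)^\kappa .$$
Lemma 7 now gives (14).

To finish, note that $\varepsilon/32\ge(11\varepsilon)^2$, so (14) yields $F\gtrsim\rho(11\varepsilon)^{4\kappa}b_r$. Since $1\le4\kappa<u$, the minimality of $u$ gives $\rho(11\varepsilon)^{4\kappa}>\frac12$. Hence $F\gtrsim b_r\ge\eta b_r$. ∎

*Proof of Theorem 3:* Observe that $T^2/(T-1)=T+h$. Since $\eta\ge\theta\ge\min\big(\frac1{2T},\frac1h\big)$, Theorem 2 gives
$$F_{\rm sym}\le\min\Big(q,\sum_{j\le r}b_j\Big)\le\frac{\min(q,G)}\theta\lesssim(T+h)F^*.$$
The converse is trivial if $T$ and $h$ are both below $10^5$. In the two remaining cases we use the bound $\sum_{j<r}b_j\le b_r/(\rho-1)$, valid for $\rho>1$.

*Case 1: $T\ge10^5$.* Take $q=1/T$ and $n=\lfloor rT\rfloor+2$, with $r\to\infty$. Then $1<g\le2$ and $\varepsilon<2/T$. Also $\rho\le T^2$ and $\rho\to(T-1)^2$. Hence $u\le3$, and Theorem 2 gives $F^*\lesssim b_r/T$ for large $r$.

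By [1, Thm. 2], if $T\ge\lceil4/(3p)\rceil$, then a best symmetric allocation uses $n$ or $\lfloor\lfloor n/T\rfloor T\rfloor$ nodes. Here the latter number is $n-2$. The first choice fails with probability at least $b_r$. The second fails with probability at least
$$\mathbb P[\mathcal B(n-2,p)=r-1]=\frac{rD}{n(n-1)pq}\,b_r=(1+o(1))\,b_r .$$
So $F_{\rm sym}\gtrsim TF^*$ for large $r$.

*Case 2: $h\ge10^5$.* Take $q=1/h^2$ and $n=\lceil hD\rceil-1$, with $D\to\infty$. Then $g=hD-n\le1$, $\theta\to1/h$, and $\rho\to h+1$. Theorem 2 gives $F^*\lesssim b_r/h$ for large $D$.

The symmetric allocation on $m$ nodes fails when $k=\lfloor m/h\rfloor+1\le D$ of them are erased. If $k=1$, its failure probability is at least $q$, which exceeds $b_r$ for large $D$. If $k\ge2$, then $m\ge m_k=\lceil h(k-1)\rceil$, so its failure probability is at least $\pi_k=\mathbb P[\mathcal B(m_k,q)=k]$. For integers $0\le t\le h$,
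$$\binom{m_k+t}k\Big/\binom{m_k}k\le\exp\Big(\frac{hk}{(h-1)(k-1)}\Big)\le e^4 .$$
Taking $t=m_{k+1}-1-m_k$ gives
$$\frac{\pi_{k+1}}{\pi_k}\le\frac{m_{k+1}}{k+1}\,e^4q\le e^4hq\le1,$$
so $\pi_k\ge\pi_D$. Taking $k=D$ and $t=n-m_D$ gives $b_r\le e^4\pi_D$. Therefore $F_{\rm sym}\ge e^{-4}b_r\gtrsim hF^*$.

In both cases $pT>1$, as required. ∎
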